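# Aggregating Binary Ratings of Unequal Difficulty on Every Assignment Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the aggregation of independent binary ratings given by $n$ users to $m$ items. The assignment graph is arbitrary, and each user–item pair has its own unknown reliability, so items may differ in difficulty in any way. Suppose that no rating is worse than a coin flip. We give a polynomial-time algorithm that competes with every nonnegative weighted vote whose weights have mean square at most one on the raters of each item. If some such vote has margin $\gamma$ on all items, the algorithm makes $O(me^{-c\gamma^2}+n/\gamma^4+1)$ errors in expectation. No expansion, regularity or connectivity is needed, and a limited amount of negative reliability can be tolerated. We then consider users with i.i.d. nonnegative base reliabilities who may do arbitrarily better on easy items. For this model we determine the minimax error on every regular graph, up to constants in front and in the exponents. It depends on the graph only through its degrees.

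**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms and Problems

**Keywords**

Crowdsourcing, item difficulty, arbitrary assignments, boosting

## 1. INTRODUCTION

A crowdsourcing platform collects several cheap answers to each question and combines them. The best way to combine them is to give more weight to better users. Since the platform knows neither the users nor the true answers, it must learn the weights from the ratings themselves.

The gain from doing so is largest when most users are uninformative. Suppose a fraction $\nu$ of the users are always right and the rest guess. A majority vote then needs about $\nu^{-2}$ ratings per item, whereas a correctly weighted vote needs about $\nu^{-1}$.

Karger et al. [10] showed that good weights can be learned when each item has $\Delta$ ratings, each user gives $D$ ratings, and $D\Delta\nu^2$ exceeds a constant. Their analysis assumes that the assignment graph is random and that a user is equally reliable on all items. Neither holds on an open platform, where users pick their own items and some items are much harder than others.

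Dalvi et al. [5] took up the first of these problems and asked which properties of a fixed graph make good aggregation possible. They estimate user reliabilities on graphs with a large eigenvalue gap. Their bound for the item labels still requires a random graph, and they leave open both item bounds for fixed graphs and the treatment of item difficulty.

The two problems make each other worse. An expert who picks hard items can agree with her peers less often than a mediocre user who picks easy ones. Moreover, the expected rating matrix no longer has low rank, so there is no rank-one matrix to complete.

**Main results.** We address both problems for crowds in which negative reliabilities are absent or limited. In this setting we find that no property of the graph is needed beyond its degrees.

Our main result (Theorem 4.1) is an oracle inequality for every graph and every reliability matrix. Its simplest case is the following. Let all reliabilities be nonnegative, and suppose that some suitably normalized weighted vote has margin at least $\gamma$ on every item. That vote errs on each item with probability at most $e^{-\gamma^2/2}$. Our algorithm is told neither the vote nor $\gamma$, and its expected number of errors is

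$$O\left(me^{-c\gamma^2}+\frac{n}{\gamma^4}+1\right).$$

The general statement gives each item its own margin and allows some ratings to be hostile.

In the example above, $\gamma^2$ is of order $\Delta\nu$, and the second term is an $O(1/(D\Delta\nu^2))$ fraction of the items. So, up to a constant, the condition of [10] suffices for small error on *every* regular graph, even if some items are made easier in an arbitrary way. We prove a matching lower bound, again on every regular graph (Theorem 4.2). In this model a random graph and a disjoint union of small complete bipartite graphs have the same minimax error, up to constants in front and in the exponents. We also obtain bounds on fixed graphs for multiplicative difficulty and for the permutation-based model with randomly ranked users.

The results have three limitations. The constants are large, and we report no experiments. The competing vote pays a penalty on items where its weights exceed the normalization. Finally, we do not cover crowds whose hostile users are as strong as the helpful ones, which [5] permits on expanders.

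## 2. RELATED WORK

The model with one reliability per user goes back to Dawid and Skene [6]. Berend and Kontorovich [2] analyze weighted voting when the reliabilities are known. For unknown reliabilities, guarantees on complete or random assignments are given by Ghosh et al. [9], Karger et al. [10], Zhang et al. [20], Gao et al. [8], and Bonald and Combes [3]. In that model the item error can be purely exponential. Theorem 4.2 shows that an additional term, polynomial in $1/D$, is unavoidable once items can be made easier in an arbitrary way.

Fixed graphs are treated by Dalvi et al. [5] and by Ma et al. [14]. The latter characterize identifiability through odd cycles in the graph of interacting users, and give rates in terms of its signless Laplacian. Both papers assume that all items are equally difficult.

Several models of difficulty have been studied on random or designed assignments. These include multiplicative difficulty [12], user and item types [13], and the permutation-based model of Shah et al. [18]. The work closest to ours in method is that of Pilliat [16], who gives an optimal polynomial-time method for an isotonic model with randomly sampled entries. The idea of repeatedly labeling the items on which a learned vote is decisive appears there. We make no isotonicity assumption, and we cannot use the concentration that random sampling provides.

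Our algorithm borrows three further ideas. Training on examples that earlier hypotheses did not settle is boosting by filtering [17]. Searching in the span of a small sample is a form of the dimension reduction of Balcan et al. [1]. Finding a direction on which many unlabeled points have a large projection is the furthest hyperplane problem [11]. The model in Theorem 4.2 is semirandom in the sense of Feige and Kilian [7]. Moitra et al. [15] showed, for community detection, that apparently helpful changes can make a problem statistically harder.

## 3. PROBLEM DESCRIPTION

Item $i$ has an unknown quality $q_i\in\{-1,1\}$. The assignment matrix $G\in\{0,1\}^{m\times n}$ is fixed and known. Let $N(i)$ be the set of users who rate item $i$, and let $\delta_i=|N(i)|\ge1$. We call $G$ $(D,\Delta)$-regular if every user rates $D$ items and every item has $\Delta$ ratings.

### 3.1 Rating generation model

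Each pair with $G_{ij}=1$ has an unknown *reliability* $W_{ij}\in[-1,1]$. The ratings $U_{ij}\in\{-1,1\}$ are independent, with

$$\mathbb E[U_{ij}]=q_iW_{ij}.$$

We set $U_{ij}=W_{ij}=0$ when $G_{ij}=0$. The model of [5] is the case $W_{ij}=w_j$.

Write $U_i$ and $W_i$ for the $i$th rows, and split $W_i=W_i^+-W_i^-$ into positive and negative parts. The *hostility* of item $i$ is $\sigma_i=\|W_i^-\|_2$. For instance, if $r$ raters of the item always lie and the others have nonnegative reliability, then $\sigma_i=\sqrt r$. Some restriction on hostility is necessary, because $(q_i,W_i)$ and $(-q_i,-W_i)$ generate the same ratings.

### 3.2 Problem definition

Given $G$ and $U$, we seek $\hat q$ with a small number of errors, $\mathrm{err}(\hat q)=\#\{i:\hat q_i\ne q_i\}$.

Our benchmark is a weighted vote $\mathrm{sgn}(U_i\cdot v)$ with $v\in[0,\infty)^n$, where $v$ may be chosen with full knowledge of $W$. For $h\in\mathbb R^n$, define the *local norm* at item $i$, and the *margin* of $v$ there, by

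$$\|h\|_i^2=\frac1{\delta_i}\sum_{j\in N(i)}h_j^2,\qquad \gamma_i(v)=\frac{W_i^+\cdot v}{\sqrt{\delta_i}\,\max(1,\|v\|_i)}.$$

If $W_i\ge0$, Hoeffding's inequality shows that the vote errs on item $i$ with probability at most $e^{-\gamma_i(v)^2/2}$.

## 4. TECHNIQUES

We first fix notation and recall the tools we need.

### 4.1 Background

The letters $c$ and $C$ denote positive absolute constants, which may change between statements. We write $|h|$ for the entrywise absolute value and $\oslash$ for entrywise division, with division by zero giving zero. Put

$$u_i=U_i/\sqrt{\delta_i},\qquad a_i=W_i^+/\sqrt{\delta_i},\qquad z_i=u_i-q_ia_i.$$

By Cauchy–Schwarz, $|\mathbb E[z_i\cdot h]|\le\sigma_i\|h\|_i$. Hoeffding's inequality then gives, for fixed $h$ and $x\ge0$,

$$\Pr\big[|z_i\cdot h|>(\sigma_i+x)\|h\|_i\big]\le2e^{-x^2/2}.\tag{1}$$

We use two further standard results.

FACT A (Talagrand [19]). *Let $Y$ have independent coordinates in $[-1,1]$, and let $F$ be convex and 1-Lipschitz in the Euclidean norm. For all $x$ and all $y\ge0$,*
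$$\Pr[F(Y)\le x]\cdot\Pr[F(Y)\ge x+y]\le e^{-y^2/16}.$$

FACT B (symmetrization and chaining; see [4, Chapter 13]). *Take finitely many independent random points, not necessarily identically distributed, and keep each independently with some probability. Let $M(E)$ be the number of kept points in a set $E$, and let $\mu$ be the expected total number kept. Over any class of sets of VC dimension at most $d$, where $d\ge1$,*
$$\mathbb E\sup_E|M(E)-\mathbb EM(E)|\le C\sqrt{d\mu}.$$

### 4.2 Algorithm

The algorithm rests on three observations, which we explain for $W\ge0$.

First, a decisive vote certifies itself. For any fixed $h\ge0$, the mean of $u_i\cdot h$ cannot have the wrong sign. So $u_i\cdot h$ is rarely both large, relative to $\|h\|_i$, and wrong. We can therefore tell which items are settled without knowing any label, and concentrate on the rest.

Second, signs need not be synchronized across the graph. For any real vector $g$ we have $a_i\cdot|g|\ge|a_i\cdot g|$. It is thus enough to find a $g$ for which $|u_i\cdot g|$ is often large, even if $g$ points the wrong way in half of the graph. This is why expansion is not needed.

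Third, searching all of $\mathbb R^n$ for $g$ would overfit when few items remain. We search instead in the span of a small sample of rescaled rating vectors. We show that about $n/\gamma^4$ sampled items suffice, unless a simple degree-weighted majority vote already works.

Algorithm 1 combines these ideas. It uses a small absolute constant $\beta$ and a large absolute integer $t_0$, both fixed in Section 5.

> **Algorithm 1: One pass of certified voting.**
>
> **Input:** $U$, $G$, a tolerance $\sigma\ge0$, and an integer stopping level $t_1\ge t_0$. By default $t_1=t_0$.
>
> Set $S=[m]$, $\mathcal L=\emptyset$, $R=\max(t_1,\lceil512\ln m\rceil)$, and $\theta_t=\sigma+\sqrt t$.
>
> For $t=R,R-1,\dots,t_1+1$, while $S\neq\emptyset$:
>
> 1. Set $\pi_j=|S|^{-1}\sum_{i\in S}G_{ij}/\delta_i$. Set $b_j=\pi_j^{-1/2}$, or $b_j=0$ if $\pi_j=0$.
> 2. Independently put each $i\in S$ in $A$ with probability $\beta/t^2$, in $B$ with probability $1/t^2$, and otherwise in neither.
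> 3. Let $V=\mathrm{span}\{u_i\oslash\pi:i\in A\}$. Among positive semidefinite $X$ with range in $V$ and $\sum_j\pi_jX_{jj}\le1$, maximize $\sum_{i\in B}\min\{u_i^\top Xu_i,(400\theta_t)^2\}$.
> 4. Draw $g\sim\mathcal N(0,X)$. Add $(b,\theta_t)$ and $(|g|,\theta_t)$ to $\mathcal L$. Remove $A\cup B$ from $S$.
> 5. For each $i\in S$, compute $F_{i,t}=\max_{(h,\theta)\in\mathcal L}\big(|u_i\cdot h|/\|h\|_i-\theta\big)$. If $F_{i,t}>\theta_t$, label $i$ with $\mathrm{sgn}(u_i\cdot h)$ for a maximizing $h$, and remove $i$ from $S$.
>
> Label the items left in $S$ by majority vote.

A pass does not label the items that it samples, so we run two passes. Toss the coins of Step 2 for all rounds in advance, and call an item *reserved* if none of its coins selects it. This has probability at least $1-2\sum_{t>t_0}t^{-2}\ge1/2$. We can therefore couple the coins of the two passes, independently across items, so that each item is reserved in at least one. The estimate $\hat q_i$ is the label from such a pass.

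There are $O(\log m)$ rounds, and Step 3 is a semidefinite program, so the running time is polynomial. We treat this program as solved exactly. The numerical slack in Section 5.2 also allows a 1% error in its value.

THEOREM 4.1 (ORACLE INEQUALITY). *There are absolute constants $c,C$ such that the following holds for every $G$, $q$, $W$ and $\sigma\ge0$. For $v\in[0,\infty)^n$ and $\gamma>0$ with $\gamma\ge C\sigma$, write $\gamma_i=\gamma_i(v)$ and*

$$k=1+\frac{(1+\sigma^2)n}{\gamma^4}+\sum_ie^{-c\gamma_i^2}+\#\{i:\gamma_i<\gamma\text{ or }\sigma_i>\sigma\}+\sum_i(\|v\|_i^2-1)_+.\tag{2}$$

*Then the estimate with tolerance $\sigma$ and the default stopping level satisfies $\mathbb E\,\mathrm{err}(\hat q)\le Ck$.*

The algorithm does not use $v$ or $\gamma$, so the bound holds for the best choice of both. When $W\ge0$ we take $\sigma=0$, and there is no parameter to set.

As an example, take the model of [5] with a fixed $w\ge0$. Suppose the mean of $w_j^2$ over the raters of each item lies in $[\nu,2\nu]$, and every item has at least $\Delta$ ratings. The vector $v=w/\sqrt{2\nu}$ has $\|v\|_i\le1$ and $\gamma_i^2\ge\Delta\nu/2$. This gives $O(me^{-c\Delta\nu}+n/(\Delta\nu)^2+1)$ errors on any such graph.

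### 4.3 Consequences

A *crowd of strength $\nu$* is a distribution on $[0,1]$ with second moment $\nu>0$. Base reliabilities $w_1,\dots,w_n$ are drawn independently from it after $G$ is fixed. In the *monotone model*, $W$ is any function of $q$ and $w$ with $w_j\le W_{ij}\le1$ whenever $G_{ij}=1$. Thus each user is guaranteed her base reliability, and any item may be easier for any of its raters.

Let $\mathcal R(G,\nu)$ be the minimax value of $\mathbb E\,\mathrm{err}(\hat q)/m$. The infimum is over all estimators, and the supremum is over crowds of strength $\nu$, qualities $q$, and such functions $W$.

THEOREM 4.2 (MINIMAX ERROR). *Let $1/\Delta\le\nu\le1/2$, and put*
$$\Phi(x)=e^{-x\Delta\nu}+\min\left(1,\frac1{D\Delta\nu^2}\right)e^{-x\Delta\nu^2}.$$
*Every $(D,\Delta)$-regular graph $G$ satisfies*
$$c\,\Phi(12)\le\mathcal R(G,\nu)\le C\,\Phi(c).$$
*The upper bound is attained by our algorithm with $\sigma=0$ and $t_1=\max(t_0,\lfloor\Delta\nu^2/4\rfloor)$.*

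The next three results use the default stopping level. The first covers irregular graphs and items of very different difficulty.

COROLLARY 4.3 (MULTIPLICATIVE DIFFICULTY). *Let $G$ be any graph, and draw $w$ from a crowd of strength $\nu$. Suppose $W_{ij}\ge\tau_iw_j$ for $j\in N(i)$, where the $\tau_i\in[0,1]$ are fixed. Put $x_i=\tau_i^2\nu\delta_i$. With $\sigma=0$, for every $x>0$,*
$$\mathbb E\,\mathrm{err}(\hat q)\le C\Big(1+\frac n{x^2}+\#\{i:x_i<x\}+\sum_ie^{-cx_i}\Big).$$

If $W_{ij}=\tau_iw_j$, $\nu\le1/2$ and $q$ is uniform, even an estimator that knows $W$ makes at least $\frac14\sum_ie^{-2x_i}$ errors in expectation. This follows from (8) below.

The second result assumes only that users can be ranked. Each item may have its own curve of reliability against rank.

COROLLARY 4.4 (RANKED USERS). *Let every item have $\Delta$ ratings, and rank the users in an unknown, uniformly random order. Suppose that on every item the reliabilities are nonnegative and nonincreasing in rank, and that $\|W_i\|_2^2\ge x$, where $1\le x\le\Delta$. Put $L=\ln(1+\Delta/x)$. With $\sigma=0$,*
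$$\mathbb E\,\mathrm{err}(\hat q)\le C\big(1+nL^2/x^2+me^{-cx/L}\big).$$

COROLLARY 4.5 (HOSTILE RATINGS). *There is an absolute $c_0>0$ with the following property. In the monotone model, let every item have $\Delta\ge1/\nu$ ratings. On each item, let up to $c_0\Delta\nu$ reliabilities be replaced by arbitrary values in $[-1,1]$, depending on $q$ and $w$. With $\sigma^2=c_0\Delta\nu$,*
$$\mathbb E\,\mathrm{err}(\hat q)\le C\big(1+n/(\Delta\nu)+me^{-c\Delta\nu}\big).$$

Item labels also yield user estimates. On a regular graph, let $\bar w_j=D^{-1}\sum_iW_{ij}$ and $\hat w_j=D^{-1}\sum_iU_{ij}\hat q_i$. With the true labels this estimate is unbiased and has variance at most $1/D$. Mislabeling a fraction $f_j$ of the user's items moves it by at most $2f_j$, and the mean of the $f_j$ is $\mathrm{err}(\hat q)/m$. Hence

$$\frac1n\mathbb E\|\hat w-\bar w\|_2^2\le\frac2D+\frac8m\mathbb E\,\mathrm{err}(\hat q).$$

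For fixed $\nu$, in the setting of Corollary 4.5, this is $O(1/D+e^{-\Omega(\Delta)})$ on every regular graph. For comparison, [5] obtains $\tilde O(1/\sqrt D+1/\Delta)$ on expanders, with no restriction on signs.

## 5. ANALYSIS

We analyze a single pass. Let $S_t$ be the set $S$ at the start of round $t$. We put $S_t=[m]$ for $t\ge R$, and write $S_{t_1}$ for the set left at the end. The goal is to show that $\mathbb E|S_t|=O(ke^{t/512})$, and that few of the labels given in Step 5 are wrong.

The items in $S_t$ were selected because their votes were indecisive, so their ratings are no longer typical. We first bound this selection effect. We then show that each round settles a constant fraction of $S_t$ as long as $S_t$ is large. Throughout, $t\ge t_0$, and $t_0$ is large enough for each of the finitely many inequalities that require large $t$.

### 5.1 The effect of selection

Let $\mathcal H_t$ be the history before round $t$. It consists of the sets $S_R,\dots,S_t$, the earlier samples with their ratings, and the list $\mathcal L$.

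For a fixed list, $F_{i,t}$ is a convex 1-Lipschitz function of $U_i$, because each ratio $|u_i\cdot h|/\|h\|_i$ is zero or the absolute inner product of $U_i$ with a unit vector. As $t$ decreases, $F_{i,t}$ can only increase and $\theta_t$ decreases. So an unsampled item reaches round $t$ exactly when its row lies in the set

$$E_{i,t}=\{U_i:F_{i,t+1}\le\theta_{t+1}\}.$$

For $t\ge R$, let $E_{i,t}$ contain all rows. Let $\alpha_{i,t}$ be the probability of $E_{i,t}$ under the original law of $U_i$, with the list held fixed.

LEMMA 5.1. *Given $\mathcal H_t$, the rows $U_i$ with $i\in S_t$ are independent, and $U_i$ has its original law conditioned on $E_{i,t}$.*

PROOF. Fix a set $S$, the algorithm's randomness, and all rows outside $S$. Run the earlier rounds with the items of $S$ forced to remain. This never reads their rows, and it determines the sets $E_{i,t}$.

The real pass has $S_t=S$ exactly when three conditions hold: the forced pass leaves precisely $S$; no earlier coin selects an item of $S$; and $U_i\in E_{i,t}$ for all $i\in S$. In that case the two passes have the same history. Only the third condition involves the rows in $S$, and it is a product event. □

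Call $i\in S_t$ *atypical* if $\alpha_{i,t}<e^{-t/4}$, and let $T_t$ be the number of atypical items. Call $i\in S_t$ *clean* if it is not atypical and $\sigma_i\le\sigma$. By (1) and Lemma 5.1, for a clean item and a fixed vector $h$,

$$\Pr\big[|z_i\cdot h|>\theta_t\|h\|_i\ \big|\ \mathcal H_t\big]\le2e^{-t/4}\le0.001.\tag{3}$$

The next lemma is the reason Step 5 retests old weight vectors against a falling threshold.

LEMMA 5.2. $\displaystyle \mathbb E\,T_t\le8\sum_{r>t}e^{-r/256}\,\mathbb E|S_r|.$

PROOF. Fix $i$ and run the pass with $i$ forced to remain, ignoring its coins. Define all the $\alpha_{i,r}$ from this forced pass. They are independent of $U_i$ and of the coins of $i$, and the forced pass agrees with the real one until $i$ leaves. Since $i$ is reserved with probability at least $1/2$,

$$\Pr[i\in S_r]\ge\tfrac12\mathbb E\,\alpha_{i,r},\qquad \Pr[i\in S_t\text{ and is atypical}]\le\mathbb E\min(\alpha_{i,t},e^{-t/4}).$$

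Put $r_\ell=4^\ell(t+1)-1$, and let $\ell\ge1$ be the least index with $\alpha_{i,r_\ell}\ge1/2$. It exists because $\alpha_{i,r}=1$ for $r\ge R$. We claim that

$$\min(\alpha_{i,t},e^{-t/4})\le2e^{-r_\ell/256}.$$

For $\ell=1$ this follows from the term $e^{-t/4}$. For $\ell\ge2$, let $r=r_{\ell-1}$. Since $\alpha_{i,r}<1/2$ and $F_{i,t+1}\ge F_{i,r+1}$, the event $F_{i,t+1}\ge\theta_{r+1}$ has probability more than $1/2$. Also

$$\theta_{r+1}-\theta_{t+1}=(2^{\ell-1}-1)\sqrt{t+1}\ge\sqrt{r_\ell}/4.$$

Fact A gives $\alpha_{i,t}\le2e^{-r_\ell/256}$, which proves the claim.

Since $\alpha_{i,r_\ell}\ge1/2$, the claim implies $\min(\alpha_{i,t},e^{-t/4})\le4\sum_{r>t}e^{-r/256}\alpha_{i,r}$. Take expectations and sum over $i$. □

LEMMA 5.3. *Given $\mathcal H_t$, a clean item receives a wrong label in round $t$ with probability at most $e^{-t/4}$.*

PROOF. Condition also on $A$, $B$, their rows, and $g$. For $i\notin A\cup B$, this fixes the list without changing the law of $U_i$.

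Suppose a pair $(h,\theta_r)$ with $r\ge t$ gives the wrong label. Then $q_iu_i\cdot h<0$, while $a_i\cdot h\ge0$ because $h\ge0$. Therefore

$$|z_i\cdot h|\ge|u_i\cdot h|>(\theta_r+\theta_t)\|h\|_i\ge(\sigma+\sqrt r+\sqrt t)\|h\|_i.$$

The list has two pairs for each $r$. By (1), the probability of any such event under the original law is at most $\sum_{r\ge t}4e^{-(r+t)/2}\le e^{-t/2}$. Conditioning on $E_{i,t}$ multiplies this by at most $e^{t/4}$. □

### 5.2 Progress in one round

In this subsection we condition on $\mathcal H_t$. Write $S=S_t$, $N=|S|$, $\theta=\theta_t$, and $s=\beta N/t^2=\mathbb E|A|$. We discard the coordinates with $\pi_j=0$, since those users rate no item of $S$.

Let $Q$ be the law of a pair $(i,u)$, where $i$ is uniform in $S$ and $u$ is a fresh draw from the conditional law of $u_i$. This pair is independent of everything drawn in round $t$. Write $z=u-q_ia_i$. Define

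$$\langle h,h'\rangle_S=\sum_j\pi_jh_jh'_j,\qquad\text{so that}\qquad\|h\|_S^2=\mathbb E_Q\|h\|_i^2,\quad\|b\|_S^2\le n.$$

Fix $v\ge0$ and a number $\Gamma$, and put $K=10^7$. Call $i\in S$ *good* if it is clean and $\gamma_i(v)\ge\Gamma$. For the rest of this subsection we assume that

$$\text{at least }0.95N\text{ items are good},\quad\|v\|_S^2\le2,\quad s\ge1,\quad\Gamma\ge K\theta,\quad\Gamma^2\ge K\theta\sqrt{n/s}.\tag{4}$$

Call an item *plain* if $a_i\cdot b>3\theta\|b\|_i$. The vote $b$ settles clean plain items. If there are few of them, the sampled span contains a useful direction. Define

$$\mathrm{opt}=\max\big\{Q(|u\cdot h|\ge400\theta):h\in V,\ \|h\|_S\le1\big\}.$$

LEMMA 5.4. *If fewer than $N/10$ items are both good and plain, then $\mathbb E\,\mathrm{opt}\ge1/2$.*

PROOF. Put $\varphi=\varphi(i,u)=q_i\,u\oslash\pi$. Then $\langle\varphi,h\rangle_S=q_iu\cdot h$ and $\mathbb E_Q\varphi_j^2=b_j^2$.

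*A direction for the population.* Let $\mathcal G$ be the event that $i$ is good and $q_iu\cdot v\ge\Gamma/2$. If $i$ is good and $|z\cdot v|\le\theta\|v\|_i$, then

$$q_iu\cdot v\ge(\Gamma-\theta)\max(1,\|v\|_i)\ge\Gamma/2.$$

So $Q(\mathcal G)\ge0.94$ by (3).

Consider the functions $\omega(i,u)\in[0,1]$ that vanish outside $\mathcal G$ and have $\mathbb E_Q\omega=1/4$. The vectors $4\mathbb E_Q[\omega\varphi]$ form a compact convex set. Let $g^*$ be its point of least $S$-norm, let $\omega$ attain it, and put $M=\|g^*\|_S$. Since $\langle g^*,v\rangle_S\ge\Gamma/2$ and $\|v\|_S\le\sqrt2$, we have $M\ge\Gamma/3$.

Every point $g'$ of the convex set satisfies $\langle g',g^*\rangle_S\ge M^2$. It follows that the part of $\mathcal G$ on which $q_iu\cdot g^*<M^2$ has probability less than $1/4$. Otherwise a multiple of its indicator would be an admissible function and would violate this inequality. Hence

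$$Q\big(i\text{ is good and not plain, and }q_iu\cdot g^*\ge M^2\big)\ge0.94-0.25-0.1=0.59.\tag{5}$$

*Its sampled version.* Define

$$\hat g=\frac4s\sum_{i'\in A}\omega(i',u_{i'})\,\varphi(i',u_{i'})\in V,\qquad\xi=\hat g-g^*.$$

By Lemma 5.1, the contributions of different items are independent. So $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\le16b_j^2/s$. In particular $\mathbb E\|\xi\|_S^2\le16n/s$.

The error $\xi$ may be much longer than $g^*$, but its effect on a fresh row is small. Since $a_i\ge0$, every item that is not plain satisfies

$$\mathbb E|a_i\cdot\xi|\le\sum_ja_{ij}\mathbb E|\xi_j|\le\frac{4\,a_i\cdot b}{\sqrt s}\le\frac{12\theta\|b\|_i}{\sqrt s}.$$

Averaging over $i$, and using (4) and $M\ge\Gamma/3$, gives

$$\mathbb E\big[(|a_i\cdot\xi|+\theta\|\xi\|_i)\,\mathbf 1[i\text{ not plain}]\big]\le16\theta\sqrt{n/s}\le144M^2/K.$$

Now $|u\cdot\xi|\le|a_i\cdot\xi|+|z\cdot\xi|$. By Markov's inequality and (3), the probability that $i$ is good and not plain, and yet $|u\cdot\xi|>M^2/2$, is at most $288/K+0.001\le0.002$.

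Finally, (4) gives

$$\mathbb E\|\hat g\|_S\le M+4\sqrt{n/s}\le\frac{39M^2}{K\theta}.$$

So $\|\hat g\|_S\le M^2/(800\theta)$ except with probability at most $0.004$. Together with (5), this shows that with probability at least $0.58$ we have both this norm bound and $|u\cdot\hat g|\ge M^2/2$. On that event, $h=800\theta\hat g/M^2$ is feasible and $|u\cdot h|\ge400\theta$. □

The vector $\hat g$ depends on the unknown labels. The next lemma shows that Steps 3 and 4 find a substitute for it without them.

LEMMA 5.5. *If $\beta$ is a small enough absolute constant and $\mathbb E\,\mathrm{opt}\ge1/2$, then $\mathbb E\,Q(|u\cdot g|\ge50\theta)\ge0.24$.*

PROOF. Condition on $A$ and its rows. Each other item of $S$ enters $B$ independently with probability $f=t^{-2}/(1-\beta t^{-2})\ge t^{-2}$. Let $\hat Q$ be the measure that puts mass $1/(fN)$ on $(i,u_i)$ for each $i\in B$. Its total mass $\hat\mu$ has mean at most one. On any event, the mean of $\hat Q$ differs from $Q$ by at most $|A|/N$.

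Let $\eta$ be the supremum of $|\hat Q-Q|$ over the sets $\{|u\cdot h|\ge1\}$ with $h\in V$. Each such set is a union of two halfspaces with normals in $V$, so the class has VC dimension $O(|A|+1)$. Fact B, Jensen's inequality and $s\ge1$ give

$$\mathbb E\,\eta\le\beta+C\sqrt{(s+1)t^2/N}\le\beta+C\sqrt{2\beta}.$$

We fix $\beta$ so that this is at most $0.01$.

Divide the objective of Step 3 by $fN(400\theta)^2$. If $h$ attains $\mathrm{opt}$, then $hh^\top$ is feasible, so the normalized optimum is at least $\mathrm{opt}-\eta$. An item with $u^\top Xu<(100\theta)^2$ contributes at most $1/16$ of the cap. Therefore

$$\hat Q\big(u^\top Xu\ge(100\theta)^2\big)\ge\mathrm{opt}-\eta-\hat\mu/16.$$

For each row in this set, $u\cdot g$ is a centered Gaussian with standard deviation at least $100\theta$. Its absolute value is thus at least $50\theta$ with probability at least $0.6$. Since $g\in V$, passing back from $\hat Q$ to $Q$ costs at most $\eta$. Taking expectations,

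$$\mathbb E\,Q(|u\cdot g|\ge50\theta)\ge0.6\left(\tfrac12-0.01-\tfrac1{16}\right)-0.01\ge0.24.\qquad\square$$

LEMMA 5.6. *Under (4), $\mathbb E\big[|S_{t-1}|\ \big|\ \mathcal H_t\big]\le\frac{11}{12}N$.*

PROOF. An item leaves if it is sampled, or if $|u_i\cdot h|>2\theta\|h\|_i$ for $h=b$ or $h=|g|$. Given the samples and $g$, the unsampled rows keep their conditional laws. So it suffices to show that a fresh pair $(i,u)\sim Q$ meets one of these two inequalities with probability at least $1/12$.

Suppose first that at least $N/10$ items are good and plain. By (3), each of them satisfies $q_iu\cdot b>2\theta\|b\|_i$ with probability at least $0.999$, which is enough.

Otherwise Lemmas 5.4 and 5.5 give $|u\cdot g|\ge50\theta$ with probability at least $0.24$. We exclude three events:

- $i$ is not good, which has probability at most $0.05$;
- $\|g\|_i>10$, which has probability at most $0.01$, because $\mathbb E\|g\|_i^2=\mathbb E\sum_j\pi_jX_{jj}\le1$;
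- $i$ is good but $|z\cdot h|>\theta\|g\|_i$ for $h=g$ or $h=|g|$, which has probability at most $0.002$ by (3).

With probability at least $0.17$, then, we have $\|g\|_i>0$ and

$$q_iu\cdot|g|\ \ge\ a_i\cdot|g|-\theta\|g\|_i\ \ge\ |a_i\cdot g|-\theta\|g\|_i\ \ge\ |u\cdot g|-2\theta\|g\|_i\ \ge\ 3\theta\|g\|_i.\qquad\square$$

### 5.3 Analysis of the estimator

Fix $v\ge0$ and $\gamma>0$ with $\gamma\ge2K\sigma$. Define $k$ by (2) with $c=1/(2048K^2)$.

LEMMA 5.7. *For every stopping level $t_1\ge t_0$ and every $t\ge t_1$,*
$$\mathbb E|S_t|\le100\,ke^{t/512},\qquad\mathbb E\,T_t\le Cke^{-t/512}.$$
*The expected number of items with $\sigma_i\le\sigma$ that Step 5 labels wrongly is at most $Cke^{-t_1/512}$.*

PROOF. By Lemma 5.2 and a geometric sum, the first bound at all levels above $t$ implies the second bound at $t$. We prove the first bound by downward induction. It holds for $t\ge R$, since $m\le e^{R/512}$ and $k\ge1$.

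Consider round $t$, and take $\Gamma=\max(\gamma,2K\sqrt t)$. Then $\Gamma\ge K\theta_t$. Since $\sum_ie^{-c\gamma_i^2}\le k$, at most $ke^{4cK^2t}=ke^{t/512}$ items have $\gamma_i<2K\sqrt t$. At most $k$ items have $\gamma_i<\gamma$ or $\sigma_i>\sigma$. So at most $2ke^{t/512}+T_t$ items of $S_t$ fail to be good. Put

$$N_0=40ke^{t/512}+20T_t.$$

We check that (4) holds whenever $N=|S_t|\ge N_0$. At least $0.95N$ items are good, and $\|v\|_S^2\le1+k/N\le2$. For $t\ge t_0$ we also have

$$s\ge40\beta ke^{t/512}/t^2\ge2K^2tk\ge1.$$

Using $k\gamma^4\ge(1+\sigma^2)n$, this gives

$$s\Gamma^4\ge2K^2t(1+\sigma^2)n\ge K^2\theta_t^2n,$$

which is the last condition in (4).

Lemma 5.6 applies when $N\ge N_0$, and $|S_{t-1}|\le N$ always. In both cases

$$\mathbb E\big[|S_{t-1}|\ \big|\ \mathcal H_t\big]\le\tfrac{11}{12}N+\tfrac1{12}N_0.$$

For $t\ge t_0$, the bound on $\mathbb E\,T_t$ gives $\mathbb EN_0\le41ke^{t/512}$. Hence

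$$\mathbb E|S_{t-1}|\le\tfrac{1141}{12}ke^{t/512}\le100ke^{(t-1)/512},$$

which completes the induction.

By Lemma 5.3, the expected number of wrong labels in the last assertion is at most $\sum_{t>t_1}(\mathbb E\,T_t+e^{-t/4}\mathbb E|S_t|)\le Cke^{-t_1/512}$. □

PROOF OF THEOREM 4.1. Take $t_1=t_0$. In each pass, at most $k$ items have $\sigma_i>\sigma$. Step 5 mislabels $O(k)$ other items in expectation. At most $100ke^{t_0/512}=O(k)$ items in expectation reach the final majority vote. Add the contributions of the two passes. □

### 5.4 Random crowds

Let $Y$ be a sum of independent variables in $[0,1]$ with mean $\mu>0$. Then

$$\Pr[Y<\mu/2]\le e^{-\mu/8},\qquad\Pr[Y>2\mu]\le e^{-\mu/3},\qquad\mathbb E\Big(\frac Y{2\mu}-1\Big)_+\le e^{-\mu/6}.\tag{6}$$

The first two are Chernoff bounds. For $\mu\le1$, the third holds because its left side is at most $1/2$. For $\mu>1$, it follows from the second by Cauchy–Schwarz and $\mathbb EY^2\le2\mu^2$.

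In each proof below we apply Theorem 4.1 conditionally on the users and then average.

PROOF OF COROLLARY 4.3. Take $v=w/\sqrt{2\nu}$. Put $Y_i=\sum_{j\in N(i)}w_j^2$ and $\mu_i=\nu\delta_i$. Then $\|v\|_i^2=Y_i/(2\mu_i)$ and

$$\gamma_i(v)\ge\tau_i\min\big(Y_i/\sqrt{2\mu_i},\sqrt{Y_i}\big).$$

So $\gamma_i^2\ge x_i/8$ whenever $Y_i\ge\mu_i/2$. Take $\gamma^2=x/8$. Since $\mu_i\ge x_i$, (6) gives

$$\mathbb E\,k\le C\Big(1+n/x^2+\#\{i:x_i<x\}+\sum_ie^{-cx_i}\Big).\qquad\square\tag{7}$$

PROOF OF COROLLARY 4.5. Use the same $v$, and take $c_0=1/(128K^2)$. Every item has $\sigma_i\le\sigma$ and $W_i^+\cdot w\ge Y_i-c_0\Delta\nu$. When $Y_i\ge\Delta\nu/2$, the last quantity is at least $Y_i/2$, so $\gamma_i^2\ge\Delta\nu/32$. Take $\gamma^2=\Delta\nu/32=(2K\sigma)^2$ and apply (6). □

PROOF OF COROLLARY 4.4. Generate the ranking from independent uniform variables $y_j\in[0,1]$, with smaller values ranked first. Take $v_j=\big(2L(y_j+x/\Delta)\big)^{-1/2}$. Then $\|v\|_i^2=Y_i/(2xL)$, where

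$$Y_i=\sum_{j\in N(i)}\frac{x}{\Delta y_j+x}.$$

This is a sum of independent variables in $[0,1]$ with mean $xL$, so (6) applies.

Order the raters of item $i$ by rank, and index them by $r=1,\dots,\Delta$. By a Chernoff bound, $y_{(r)}>2(r+x)/\Delta$ has probability at most $e^{-(r+x)/4}$. So, except with probability $4e^{-x/4}$, this happens for no $r$. In that case

$$a_i\cdot v\ge\frac Z{\sqrt{6L}},\qquad\text{where } Z=\sum_r\frac{W_{i,(r)}}{\sqrt{r+x}}.$$

For $r\ge x$, monotonicity gives $Z\ge rW_{i,(r)}/\sqrt{r+x}$, and hence $W_{i,(r)}\sqrt{r+x}\le2Z$. For $r<x$ we have $W_{i,(r)}\sqrt{r+x}\le\sqrt{2x}$. Therefore

$$x\le\|W_i\|_2^2\le Z\max(2Z,\sqrt{2x}),$$

so $Z^2\ge x/2$.

Thus $\gamma_i^2\ge x/(12L)$ except with probability $4e^{-x/4}+e^{-xL/3}$. Apply Theorem 4.1 with $\gamma^2=x/(12L)$, and use $L\ge\ln2$. □

PROOF OF THE UPPER BOUND IN THEOREM 4.2. Put $y=\Delta\nu^2$. Apply (7) with $\tau_i=1$ and $x=\Delta\nu$. Since $n=m\Delta/D$ and $m\ge D$,

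$$\frac{\mathbb E\,k}m\le C\Big(\frac1D+\frac1{Dy}+e^{-c\Delta\nu}\Big).$$

If $y<4t_0$, then $y$ is bounded and $t_1=t_0$. Theorem 4.1 and the trivial bound $\mathrm{err}\le m$ prove the claim.

Otherwise $t_1=\lfloor y/4\rfloor$. The expected number of items with $Y_i<\Delta\nu/2$ is at most $me^{-\Delta\nu/8}$. Every other item has $\sum_jW_{ij}\ge\Delta\nu/2$, so its majority vote is wrong or tied with probability at most $e^{-y/8}\le e^{-t_1/2}$. If such an item is clean in $S_{t_1}$, Lemma 5.1 bounds the conditional probability of this event by $e^{-t_1/4}$.

By Lemma 5.7, the expected number of errors on these items, given $w$, is therefore at most

$$Cke^{-t_1/512}+\mathbb E\,T_{t_1}+e^{-t_1/4}\mathbb E|S_{t_1}|=O(ke^{-y/2048})$$

in each pass. Average over $w$, and use $e^{-y/2048}\le Ce^{-y/4096}/y$ and $Dy\ge1$. □

### 5.5 Lower bound

We use Le Cam's inequality: a test between two equally likely distributions errs with probability at least a quarter of their squared Hellinger affinity. For a uniform label $q_i$ and independent ratings with means $q_i\rho_j$, this lower bound equals

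$$\frac14\prod_j(1-\rho_j^2).\tag{8}$$

We also use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

PROOF OF THE LOWER BOUND IN THEOREM 4.2. Draw $q$ uniformly. If all reliabilities equal $\sqrt\nu$, then (8) gives $\mathcal R(G,\nu)\ge\frac14e^{-2\Delta\nu}$.

For the second term we make most items so easy that they reveal nothing about the users. Put

$$y=\Delta\nu^2,\qquad\kappa^2=\min(1,y),\qquad p=\nu/\kappa^2,\qquad\zeta=\min\big(1,1/(D\kappa^2)\big).$$

Here $p\le1$ because $\Delta\nu\ge1$. Each user is an expert, with $w_j=\kappa$, with probability $p$, and otherwise has $w_j=0$. This crowd has strength $\nu$. Independently declare each item *hard* with probability $\zeta$. Set $W_{ij}=w_j$ on hard items and $W_{ij}=1$ on the others.

Condition on item $i$ being hard, and reveal to the estimator the set $H$ of hard items and all other labels. Let $\rho_j$ be the posterior mean of $w_j$ given these and all ratings of other items. Given $H$, the $\rho_j$ are independent, because each depends only on which of that user's answers were correct. Given all the revealed information, the ratings of item $i$ are conditionally independent given $q_i$, with means $q_i\rho_j$.

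Suppose user $j$ rates $d$ other hard items. Let $\Lambda$ be the likelihood ratio of her answers under "expert" against "guessing". Under guessing, $\mathbb E_0\Lambda^2=(1+\kappa^2)^d$. For $p\le1/2$,

$$\mathbb E[\rho_j^2\mid H]=\kappa^2\,\mathbb E_0\frac{p^2\Lambda^2}{p\Lambda+1-p}\le2\kappa^2p^2(1+\kappa^2)^d.$$

Jensen's inequality always gives $\mathbb E[\rho_j^2\mid H]\le\kappa^2p=\nu\le1/2$. This implies the displayed bound for $p>1/2$ as well.

The number $d$ is binomial with parameters $D-1$ and $\zeta$, whatever the graph. So $\mathbb E(1+\kappa^2)^d\le e$, and $\mathbb E\rho_j^2\le6\nu^2/\kappa^2$. By (8) and Jensen's inequality, the error probability on a hard item is at least

$$\frac14\,\mathbb E\prod_{j\in N(i)}\big(1-\mathbb E[\rho_j^2\mid H]\big)\ge\frac14\exp\Big(-2\sum_{j\in N(i)}\mathbb E\rho_j^2\Big)\ge\frac14e^{-12\max(1,y)}.$$

Each item is hard with probability $\zeta\ge\min(1,1/(Dy))$. Therefore

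$$\mathcal R(G,\nu)\ge\frac{e^{-12}}4\min\Big(1,\frac1{Dy}\Big)e^{-12y}.$$

Averaging the two lower bounds completes the proof. □

This construction has only two kinds of user and two levels of difficulty, and its reliabilities are monotone in both. The second term of $\Phi$ is thus needed already within the permutation-based model of [18].

## 6. CONCLUSIONS

We gave a polynomial-time method for aggregating independent binary ratings on an arbitrary graph with arbitrary item difficulties. When negative reliabilities are absent or limited, it competes with the best normalized weighted vote, up to a constant in the exponent and an explicit additive term. In the monotone model it attains the minimax error, up to constants in front and in the exponents, on every regular graph. Expansion does not affect that rate.

Three questions remain open. The first is whether the normalization penalty in (2) can be removed in polynomial time. The second is whether the factor $1+\sigma^2$ is necessary, since our lower bound concerns only nonnegative reliabilities. The third is what can be achieved with arbitrary difficulties when hostile and helpful users have comparable strength. There the structure of the graph must matter again.

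## 7. REFERENCES

[1] M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65:79–94, 2006.

[2] D. Berend and A. Kontorovich. Consistency of weighted majority votes. In *Proc. NIPS*, 2014.

[3] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *Proc. NIPS*, 2017.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] N. Dalvi, A. Dasgupta, R. Kumar, and V. Rastogi. Aggregating crowdsourced binary ratings. In *Proc. 22nd WWW*, 2013.

[6] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

[7] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 63:639–671, 2001.

[8] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *Proc. ICML*, 2016.

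[9] A. Ghosh, S. Kale, and R. P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. In *Proc. 12th EC*, pages 167–176, 2011.

[10] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62:1–24, 2014.

[11] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. In *Proc. COLT*, 2012.

[12] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. In *Proc. NIPS*, 2016.

[13] D. Kim, J. Lee, and H. W. Chung. A worker-task specialization model for crowdsourcing: Efficient inference and fundamental limits. arXiv:2111.12550.

[14] Y. Ma, A. Olshevsky, V. Saligrama, and C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608.

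[15] A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In *Proc. STOC*, 2016.

[16] E. Pilliat. Recovering labels from crowdsourced data: An optimal and polynomial-time method. In *Proc. COLT*, 2025.

[17] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[18] N. B. Shah, S. Balakrishnan, and M. J. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. arXiv:1606.09632.

[19] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205, 1995.

[20] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 17, 2016.
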